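# A Simple Proof of Stochastic Identification for Regular Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-merging algorithm of Carrasco, Oncina and Calera-Rubio is designed to identify the minimal stochastic deterministic tree automaton in the limit, with probability one and in linear time. We give a self-contained proof of this result. With a simplified equivalence test, convergence follows from one fourth-moment computation. With the original Hoeffding test, it follows from the same computation once the first occurrence of each subtree in each example is treated separately. The published statement about that test omits a condition on the confidence parameter, which we show to be necessary and sufficient.

**Keywords:** grammatical inference, stochastic tree automata, identification in the limit

## 1. Introduction

A learner that receives only positive examples can use their frequencies to decide which states to merge. Angluin (1988) studied identification from random examples in general, and Carrasco and Oncina (1999) gave a state-merging algorithm for strings. Later convergence analyses of such algorithms include de la Higuera and Thollard (2000) and Mao et al. (2016). Denis, Esposito and Habrard (2006) learn multiplicity automata by comparing empirical quotients with tolerance $n^{-1/3}$, justified by a Vapnik–Chervonenkis bound. Denis and Habrard (2007) extend that algorithm to rational tree languages.

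For deterministic tree automata, the basic result is due to Carrasco, Oncina and Calera-Rubio (2001): state merging finds the canonical acceptor in the limit with probability one, in time linear in the number $n$ of examples. Its probabilistic core, their Theorem 3, says that a Hoeffding test with parameter $\alpha_n$ is eventually correct whenever $\sum n\alpha_n<\infty$. There are two difficulties. The argument treats the occurrences of a subtree as independent trials, although several may lie in one example. Moreover, the statement is false unless $\log(1/\alpha_n)=o(n)$.

In this paper, we first prove identification in linear time by the same merging algorithm with a simpler test. Its polynomial tolerance is borrowed from Denis et al. (2006). Its analysis is Cantelli's fourth-moment proof of the strong law (see Williams, 1991), summed over all subtrees at once, and needs no confidence levels, exponential inequalities or VC theory. We then prove the result for the original test, with its original constants, for every sequence with $\sum n\alpha_n<\infty$ for which it is true. This second part is longer than the invalid paragraph it replaces, but we know of no other complete proof for that test.

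Sections 2 and 3 fix the notation, and Section 4 treats the algorithm. Identification is proved in Section 5 and extended to the original test in Section 6. Section 7 exhibits the two difficulties above.

## 2. Trees and contexts

Trees are finite, ordered and labeled by a finite alphabet. We write them as $f(u_1,\dots,u_k)$ with $k\ge0$, and $|u|$ is the number of nodes of $u$. A *context* $z$ is a tree in which one leaf is a hole $\square$, and $zu$ is the result of filling the hole with $u$. A *step* is a context whose hole is a child of the root. The letter $t$ always denotes a step. Every context other than $\square$ is uniquely of the form $tz$.

An *occurrence* of $u$ is a node whose subtree is $u$. It is either the root, or it *sits in* exactly one step $t$, obtained by cutting it out of the subtree of its parent.

## 3. Stochastic tree automata

A stochastic deterministic tree automaton has a finite set of states, a distribution $r$ on them, and finitely many transitions $f(q_1,\dots,q_k)\to q$ with distinct left sides. The transitions into each state carry probabilities that sum to one. Let $\delta(u)$ be the state reached bottom-up on $u$, and $\pi(u)$ the product of the probabilities of the transitions used. The automaton gives $u$ the probability
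$$p(u)=r(\delta(u))\,\pi(u),$$
with $p(u)=\pi(u)=0$ if $\delta(u)$ is undefined. The target language $T$ is such a function $p$ with total mass one.

Let $X$ be a random tree with law $p$, let $N_u$ be the number of occurrences of $u$ in $X$, and put $\mu(u)=\mathbb E N_u$. Then
$$\mu(u)=\sum_z p(zu)=p(u)+\sum_t\mu(tu). \tag{1}$$
For $u$ in $\mathrm{Sub}(T)=\{u:\mu(u)>0\}$, the *quotient* $T/u$ is the distribution $z\mapsto p(zu)/\mu(u)$. This definition, taken from Carrasco et al. (2001), presupposes that every $\mu(u)$ is finite, and so do we. Their spectral radius condition guarantees it.

Two occurrences of the same tree cannot be nested. Hence a tree with an ordered list of $j$ distinct occurrences of $u$ is just a tree with $j$ numbered holes, all filled with $u$. Its probability is $\pi(u)^j$ times a factor that depends on $u$ only through $\delta(u)$. Summing over trees with $j$ holes gives
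$$\mathbb E\,N_u(N_u-1)\cdots(N_u-j+1)=\gamma_j(\delta(u))\,\pi(u)^j \tag{2}$$
for some $\gamma_j(q)\in[0,\infty]$. This way of counting is standard for subtrees of random trees (see Berzunza Ojeda, Holmgren & Janson, 2023). The next lemma is also classical, in the language of branching processes.

**Lemma 1.** *There is $\eta>0$ such that $\mathbb E e^{\eta|X|}<\infty$.*

**Proof:** Generate $X$ top-down, by drawing a state from $r$ and expanding each state with an independent random transition into it. This terminates with probability one, because $p$ has mass one. Discard the states that appear with probability zero. The tree $X_q$ grown from a remaining state $q$ has law $\pi$ on $\delta^{-1}(q)$. By (2), each $\gamma_1(q)$ is finite and
$$\mathbb E|X|=\sum_u\mu(u)=\sum_q\gamma_1(q)<\infty .$$
Thus $\ell_q=\mathbb E|X_q|$ is finite. It satisfies $\ell_q=1+\mathbb E\sum_i\ell_{q_i}$, where the $q_i$ are the child states of a random transition into $q$. For small $\eta>0$ and all $q$,
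$$\mathbb E\Big[e^{\eta}\prod_i e^{2\eta\ell_{q_i}}\Big]=1+(2\ell_q-1)\eta+O(\eta^2)\le e^{2\eta\ell_q}.$$
Induction on $d$ now gives $\mathbb E[e^{\eta|X_q|};\ \mathrm{depth}(X_q)<d]\le e^{2\eta\ell_q}$. Let $d\to\infty$. □

For $x,y\in\mathrm{Sub}(T)$, write $x\equiv y$ if $T/x=T/y$.

**Lemma 2.** *For $x,y\in\mathrm{Sub}(T)$, the following are equivalent:*

(i) $x\equiv y$;

(ii) $\mu(zx)/\mu(x)=\mu(zy)/\mu(y)$ *for all $z$;*

(iii) $\mu(tzx)/\mu(zx)=\mu(tzy)/\mu(zy)$ *for all $t$ and all $z$ with $zx,zy\in\mathrm{Sub}(T)$.*

**Proof:** The first equality in (1) shows that (i) implies (ii), and the second gives the converse. Division yields (iii) from (ii). Finally, (iii) yields (ii) by induction from $z$ to $tz$: if the two sides of (ii) are positive for $z$, multiply by (iii), and if they vanish, they also vanish for $tz$. □

By (ii), if $x\equiv y$ and $zx\in\mathrm{Sub}(T)$, then $zy\in\mathrm{Sub}(T)$ and $zx\equiv zy$. So the *canonical acceptor* $M$ is well defined. Its states are the classes $[u]$, its transitions are
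$$f([u_1],\dots,[u_k])\to[f(u_1,\dots,u_k)]\qquad\text{for } f(u_1,\dots,u_k)\in\mathrm{Sub}(T),$$
and $[u]$ is accepting if $p(u)>0$. If $\delta(x)=\delta(y)$, then $p(zx)$ and $p(zy)$ are proportional as functions of $z$, so $x\equiv y$. Thus $M$ has no more states than any automaton generating $T$.

To put probabilities on $M$, let $\mu(q)$ be the sum of $\mu(u)$ over a class $q$. Let $\mu(e)$ be the sum over the trees in $\mathrm{Sub}(T)$ whose top transition is $e:f(q_1,\dots,q_k)\to q$. Set
$$r^M(q)=\Pr(X\in q),\qquad p^M(e)=\mu(e)/\mu(q). \tag{3}$$
These probabilities generate $T$. Indeed, (ii) makes $\mu(f(u_1,\dots,u_k))/\prod_i\mu(u_i)$ constant over $u_i\in q_i$, hence equal to $\mu(e)/\prod_i\mu(q_i)$. By induction, $\pi^M(u)=\mu(u)/\mu([u])$. Also $p(u)/\mu(u)$ is constant on each class $q$, hence equal to $r^M(q)/\mu(q)$. Therefore $p(u)=r^M([u])\pi^M(u)$.

## 4. Inference algorithm

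Fix a total order on trees in which shallower trees come first. Figure 1 restates the algorithm of Carrasco et al. (2001). Given a finite set $U$ of trees and a set $R$ of representatives, a *candidate* is a tree of $U$ all of whose children are in $R$.

```
input:  a finite set U of trees and an equivalence test
output: states R and transitions
R := empty set
while some candidate has not been examined
    x = f(u1,...,uk) := the least such candidate
    if test(x,y) is TRUE for some y in R
        record f(u1,...,uk) -> y
    else
        add x to R and record f(u1,...,uk) -> x
```
*Figure 1.* State merging.

Let $D$ be the set of trees in $\mathrm{Sub}(T)$ whose depth is at most the number of states of $M$. It is finite because arities are bounded.

**Theorem 1.** *Suppose that $D\subseteq U\subseteq\mathrm{Sub}(T)$ and that the test agrees with $\equiv$ on $D\times D$. Then the algorithm examines only trees in $D$, and $x\mapsto[x]$ maps its output isomorphically onto the states and transitions of $M$.*

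**Proof:** The set $R$ is always closed under taking subtrees, and a tree of depth $d$ has at least $d+1$ distinct subtrees. So, as long as the members of $R$ are pairwise inequivalent, every candidate lies in $D$. The next tests are then correct, and the members of $R$ remain pairwise inequivalent. In particular, every recorded transition belongs to $M$.

At termination, consider a transition of $M$ whose child states have representatives $u_1,\dots,u_k\in R$. The tree $f(u_1,\dots,u_k)$ is in $D\subseteq U$, so it was examined. Hence the transition was recorded and its target has a representative. Induction on the depth of a tree reaching a state shows that all states, and then all transitions, are obtained. □

Suppose that ties in depth are broken by root label, arity and then lexicographically by children. The children of the least tree in a class are then least in their own classes. As candidates are examined in increasing order, induction shows that $R$ consists of these least trees. The kept, examined and merged trees are thus the short-subtree set, the kernel $K(T)$ and the frontier of Carrasco et al. (2001).

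## 5. Probabilistic inference

Let $X_1,X_2,\dots$ be independent copies of $X$. Let $c_n(u)$ be the total number of occurrences of $u$ in $X_1,\dots,X_n$, and put $U_n=\{u:c_n(u)>0\}$. For $x,y\in U_n$, the test $\mathtt{close}_n(x,y)$ returns TRUE if
$$\left|\frac{c_n(zx)}{c_n(x)}-\frac{c_n(zy)}{c_n(y)}\right|\le n^{-1/5}\qquad\text{for all } z. \tag{4}$$
Call a test *eventually correct* if, for all $x,y\in\mathrm{Sub}(T)$, with probability one it decides $x\equiv y$ correctly for all but finitely many $n$.

We need one elementary inequality. Let $W_m$ be a sum of $m$ independent copies of $Y-\mathbb EY$. Expanding the fourth power gives
$$\mathbb EW_m^4=m\,\mathbb E(Y-\mathbb EY)^4+3m(m-1)(\operatorname{Var}Y)^2\le48\,m^2\,\mathbb EY^4. \tag{5}$$

**Theorem 2.** *The test $\mathtt{close}_n$ is eventually correct.*

**Proof:** Since $\sum_uN_u=|X|$, inequality (5) gives
$$\mathbb E\sum_{n}n^{-16/5}\sum_u\big(c_n(u)-n\mu(u)\big)^4\le48\,\mathbb E|X|^4\sum_n n^{-6/5}<\infty .$$
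With probability one the terms of the outer series tend to zero, so
$$\sup_u|c_n(u)/n-\mu(u)|=o(n^{-1/5}).$$
As $\mu(zx)\le\mu(x)$, it follows that $c_n(zx)/c_n(x)=\mu(zx)/\mu(x)+o(n^{-1/5})$ uniformly in $z$, and likewise for $y$. Now apply Lemma 2(ii). If $x\equiv y$, then (4) eventually holds. Otherwise its left side has a positive limit for some $z$. □

**Theorem 3.** *Run the algorithm on $U_n$ with an eventually correct test. With probability one, it returns the structure of $M$ for all large $n$, and the relative frequencies of root states and of transitions into each state converge to the probabilities (3). With the test $\mathtt{close}_n$, the running time is $O(n)$ with probability one.*

Arithmetic operations have unit cost, and the constant depends on $T$, as in the original result.

**Proof:** Since $D$ is finite, the hypotheses of Theorem 1 hold for all large $n$. The strong law of large numbers gives the convergence to (3). The accepting states are eventually those reached by some example.

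For the time bound, store the subtrees of the examples, written as strings, in a trie with their counts. This costs $O(\sum_{i\le n}|X_i|^2)$, as does each search for a candidate or the computation of the frequencies. A check in (4) can fail only if $zx$ or $zy$ occurs in the sample. So it suffices to try the contexts cut from some $X_i$ between two of its nodes. There are at most $|X_i|^2$ of these in $X_i$, and for $x,y\in D$ each needs four lookups of cost $O(|X_i|)$. For large $n$ there are at most $|D|$ rounds and $|D|^2$ tests. The total is $O(\sum_{i\le n}|X_i|^3)$, which is $O(n)$ by Lemma 1 and the strong law. □

## 6. The Hoeffding test

Let $0<\alpha_n\le1$, and put
$$L_n=\log(2/\alpha_n),\qquad \rho_n(u)=\sqrt{L_n/(2c_n(u))}.$$
The original test $\mathtt{comp}_n(x,y)$ returns TRUE if
$$\left|\frac{c_n(tzx)}{c_n(zx)}-\frac{c_n(tzy)}{c_n(zy)}\right|\le\rho_n(zx)+\rho_n(zy) \tag{6}$$
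for all $t$ and all $z$ with $zx,zy\in U_n$. A check with a zero denominator has infinite tolerance and is omitted.

We use two standard inequalities.

- *Doob's inequality* (Williams, 1991): partial sums of independent centered variables satisfy $\mathbb E\max_{m\le k}W_m^4\le(4/3)^4\,\mathbb EW_k^4$.
- *The bounded differences inequality* (McDiarmid, 1989): if a function $g$ of $m$ independent variables changes by at most $1$ when one variable changes, then $\Pr(g>\mathbb Eg+d)\le e^{-2d^2/m}$ for $d>0$.

The next lemma says that the sample has few distinct subtrees, and that a subtree is seldom repeated within one example. Part (a) uses the usual division into small and large subtrees (see Seelbach Benkner & Wagner, 2021). Write $\mathbb E_u$ for expectation given $N_u\ge1$.

**Lemma 3.**

(a) *$\mathbb E|U_n|=O(n^{1-3\varepsilon})$ for some $\varepsilon\in(0,1/6]$.*

(b) $\sum_{u\in\mathrm{Sub}(T)}\mathbb E_u(N_u-1)^4<\infty$.

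**Proof:** (a) A tree is determined by its labels and arities in preorder. So, for some $B\ge2$, at most $B^k$ trees of $\mathrm{Sub}(T)$ have at most $k$ nodes, and
$$\mathbb E|U_n|\le B^k+n\,\mathbb E\big[|X|;\ |X|>k\big]=B^k+O(ne^{-\eta k/2})$$
by Lemma 1. Take $k=\lfloor\frac12\log_Bn\rfloor$.

(b) By Lemma 1, the constants in (2) are finite. The polynomial $N^4-N$ is a combination of falling factorials of orders $2$, $3$ and $4$, and $\pi(u)=\mu(u)/\gamma_1(\delta(u))\le1$. Hence $\mathbb E(N_u^4-N_u)\le C\mu(u)^2$, with $C$ independent of $u$. By Cauchy–Schwarz,
$$\Pr(N_u\ge1)\ge\frac{\mu(u)^2}{\mathbb EN_u^2}\ge\frac{\mu(u)}{1+C\mu(u)}.$$
Since $(N-1)^4\le N^4-N$ for $N\ge1$, we get $\mathbb E_u(N_u-1)^4\le C\mu(u)(1+C\mu(u))$. This is summable because $\sum_u\mu(u)=\mathbb E|X|$. □

**Lemma 4.** *If $\sum n\alpha_n<\infty$, then with probability one, for all large $n$,*
$$\left|\frac{c_n(tu)}{c_n(u)}-\frac{\mu(tu)}{\mu(u)}\right|\le\rho_n(u)\qquad\text{for all } u\in U_n\text{ and all } t.$$

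**Proof:** For $u\in\mathrm{Sub}(T)$ and a step $t$, put $\theta=\mu(tu)/\mu(u)$. Give an occurrence of $u$ the score $1-\theta$ if it sits in $t$, and $-\theta$ otherwise. The total score $N_{tu}-\theta N_u$ has mean zero and vanishes when $N_u=0$, so it also has mean zero under $\mathbb E_u$. Write it as $Y+Y'$, where $Y$ is the score of the leftmost occurrence.

The successive examples that contain $u$ are independent, have the law of $X$ given $N_u\ge1$, and are independent of their positions in the sample. Let $W_m(t,u)$ and $W'_m(t,u)$ be the sums of $Y-\mathbb E_uY$ and $Y'-\mathbb E_uY'$ over the first $m$ of them. If exactly $m=m_n(u)$ of $X_1,\dots,X_n$ contain $u$, then
$$c_n(tu)-\theta c_n(u)=W_m(t,u)+W'_m(t,u),\qquad m\le\min(n,c_n(u)). \tag{7}$$

*Later occurrences.* By (1), the absolute scores of one occurrence, summed over $t$, are at most $2$. So $\sum_t(Y')^4\le16(N_u-1)^4$. Applying Doob's inequality and (5) to each block $2^{j-1}\le m<2^j$ gives
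$$\mathbb E\sup_{m\ge1}\frac{W'_m(t,u)^4}{m^2(\log_22m)^{3/2}}\le\sum_{j\ge1}\frac{(4/3)^4\cdot48\cdot4^j}{4^{j-1}j^{3/2}}\ \mathbb E_u(Y')^4 .$$
The right side has a finite sum over $t$ and $u$, by Lemma 3(b). Hence there is an almost surely finite $Z$ such that
$$|W'_m(t,u)|\le Z\sqrt m\,(\log_22m)^{3/8}\qquad\text{for all } m,t,u. \tag{8}$$

*First occurrences.* As $t$ varies, the variables $Y+\theta$ are indicators of disjoint events, so their variances sum to at most $1$. Thus $g=\sup_t|W_m(t,u)|$ satisfies
$$\mathbb Eg\le\Big(\sum_t\mathbb EW_m(t,u)^2\Big)^{1/2}\le\sqrt m .$$
Changing one example changes $g$ by at most $1$. Therefore, given $m_n(u)=m\ge1$, the bound
$$\sup_t|W_m(t,u)|\le\sqrt m\,\Big(1+\sqrt{(1-\varepsilon)L_n/2}\Big) \tag{9}$$
fails with probability at most $\alpha_n^{1-\varepsilon}$, where $\varepsilon$ is as in Lemma 3(a). The probability that it fails for some $u\in U_n$ is at most
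$$\alpha_n^{1-\varepsilon}\sum_u\Pr(m_n(u)\ge1)=\alpha_n^{1-\varepsilon}\,\mathbb E|U_n|=O(n^{1-3\varepsilon}\alpha_n^{1-\varepsilon}).$$
Now $n^{1-3\varepsilon}\alpha_n^{1-\varepsilon}$ is at most $n\alpha_n$ if $\alpha_n\ge n^{-3}$, and at most $n^{-2}$ otherwise. By the Borel–Cantelli lemma, (9) holds for all large $n$ and all $u\in U_n$, with $m=m_n(u)$.

Finally, $L_n\ge\log n$ for large $n$, because $n\alpha_n\to0$. So eventually
$$1+\sqrt{(1-\varepsilon)L_n/2}+Z(\log_22n)^{3/8}\le\sqrt{L_n/2}.$$
Then (7), (8) and (9) give $|c_n(tu)-\theta c_n(u)|\le\sqrt{c_n(u)L_n/2}$, as required. □

**Theorem 4.** *If $\sum n\alpha_n<\infty$ and $\log(1/\alpha_n)=o(n)$, then $\mathtt{comp}_n$ is eventually correct. In particular, with probability one it agrees with $\equiv$ on $K(T)\times K(T)$ for all large $n$. All conclusions of Theorem 3, including the time bound, hold for this test.*

**Proof:** Use Lemma 2(iii). If $x\equiv y$, the two fractions in (6) estimate the same number, so Lemma 4 gives all the inequalities (6) for large $n$. If $x\not\equiv y$, there are $t$ and $z$, with $zx,zy\in\mathrm{Sub}(T)$, for which the left side has a positive limit by the strong law. The right side tends to zero, since both counts grow linearly and $L_n=o(n)$.

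A check in (6) can fail only if $tzx$ or $tzy$ occurs in the sample. So the time analysis in Theorem 3 applies with $tz$ in place of $z$. □

## 7. Two examples

The first example shows that the added condition in Theorem 4 is necessary. Suppose that $\limsup L_n/n>2\beta$ for some $\beta\in(0,1)$. Let $T$ give probability $\beta$ to $h(b)$ and $1-\beta$ to $a$. Then $a,b\in K(T)$, and $a\not\equiv b$ because $p(a)>0=p(b)$. Only $z=\square$ enters (6) for this pair. With probability one, $c_n(b)/n\to\beta$, so $\rho_n(b)>1$ infinitely often, and each time the test merges $a$ with $b$. The choice $\alpha_n=e^{-n^2}$ therefore contradicts the statement as originally published.

The second example shows why the inequality of Hoeffding (1963) cannot be applied directly to occurrences. Let $T$ give probability $1/2$ to each of $f(a,\dots,a)$ and $f(h(a),\dots,h(a))$, both with $k$ children. Then $c_n(a)=kn$, but $c_n(h(a))/c_n(a)$ is an average of only $n$ fair bits. The radius $\rho_n(a)$ amounts to $\sqrt{2L_n/k}$ standard deviations. For fixed $\alpha$, large $k$ and then large $n$, the supposed confidence interval misses $1/2$ with probability close to one.

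## 8. Conclusions

Identification of stochastic regular tree languages in linear time follows from a loop invariant and a fourth-moment bound. Because the subtree counts of a tree add up to its size, that bound controls all contexts simultaneously. The original Hoeffding test also works, because repetitions within an example contribute an error of smaller order than its tolerance. Among sequences with $\sum n\alpha_n<\infty$, it succeeds for every target exactly when $\log(1/\alpha_n)=o(n)$.
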